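\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\title{A Short Proof of Hirota's Certificate for Convergence\\
to Pure Nash Equilibria under Replicator Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
To a strict pure Nash equilibrium of a finite bimatrix game, Hirota associated a
function $E$ of the state, built from the payoffs. He proved that under
replicator dynamics the set $\{E>0\}$ is forward invariant and is attracted to
the equilibrium. We give a shorter, self-contained proof of this theorem in its
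full generality. The original argument follows a trajectory through several
stages. Ours rests on one estimate that holds wherever $E>0$: the player who is
ahead has a margin of at least a fixed multiple of $E$, and this forces the other
player to advance at a definite rate. The estimate also gives a closed-form bound
on the convergence time throughout $\{E>0\}$ when the certificate uses all
nontarget actions.
\end{abstract}

\section{Introduction}
A strict Nash equilibrium attracts nearby states under replicator dynamics. It
can also attract states in which one player is far away, provided that the other
is close enough. Hirota \cite[Theorem~2.2]{Hirota} quantified this trade-off by a
certificate $E$, and proved convergence from every state in the \emph{capture
region} $\{E>0\}$. The difficulty is that the two players need not both make
progress: the one who is closer to the equilibrium may at first move away from
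it. We avoid this difficulty by following, at each instant, only the player who
is behind.

\paragraph{Contributions.}
\begin{enumerate}
\item \emph{One estimate for the whole trajectory.} We prove Hirota's theorem for
all admissible action sets, shifts and base points (Theorem~\ref{thm:capture}).
A single pointwise bound shows both that $E$ does not decrease and that the
smaller of the two players' margins grows at least linearly from time zero. No
hitting times, exit times or excursions occur in the proof.
\item \emph{Envelopes by compactness.} The properties of the payoff envelopes
that the proof needs follow from one rescaling (Lemma~\ref{lem:envelope}), with
no enumeration of vertices and no limits at infinity.
\item \emph{Time bounds on the whole capture region.} The bounds on convergence
time in \cite[Theorem~4.2]{Hirota} apply in boxes where both players advance. Our
estimate also covers the states at which one of them retreats
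(Section~\ref{sec:example} and Proposition~\ref{prop:time}).
\end{enumerate}

\paragraph{Related work.}
The construction and the theorem are due to Hirota \cite{Hirota}, whose proof is
the only earlier one we know. We keep his comparison inequalities and his
computation of the derivative of $E$. He also observed that a coordinate lying
below its base point is pushed upward by the other player. Our estimate extends
that observation to whichever coordinate is behind, so that it remains available
for all time (Remark~\ref{rem:compare}). In two-action coordination games, $E$
goes back to the conserved quantities used by Zhang and Hofbauer \cite{ZH} and by
Panageas and Piliouras \cite{PP} to describe basin boundaries.

Measuring progress by the worst coordinate is a familiar idea for monotone
systems, where it appears as a max-separable Lyapunov function; see Rantzer,
R\"uffer and Dirr \cite{RRD} and Feyzmahdavian, Besselink and Johansson
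\cite{FBJ}. Here it is the bound $E\ge E(0)$ that makes such a function work on
the entire capture region. The last step of the proof is the classical argument
for the extinction of iteratively dominated strategies, due to Akin \cite{Akin},
Nachbar \cite{Nachbar} and Samuelson and Zhang \cite{SZ}, and surveyed by Viossat
\cite[Appendix~A]{Viossat}. Section~\ref{sec:proof} assumes no result from any of
these papers.

\section{The certificate and the convergence theorem}\label{sec:proof}
We recall the construction of \cite[Section~2]{Hirota}, in the notation used
there, and then prove the theorem.

The players have finite action sets $I,J$, each with at least two elements, and
payoff matrices $A,B\in\mathbb R^{I\times J}$. Let
$D^\circ=\operatorname{int}\Delta_I\times\operatorname{int}\Delta_J$ be the set of
pairs $(p,q)$ of completely mixed strategies. The replicator equations are
\begin{equation}\label{eq:replicator}
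 \dot p_i=p_i\bigl((Aq)_i-p^\top Aq\bigr),\qquad
 \dot q_j=q_j\bigl((B^\top p)_j-p^\top Bq\bigr).
\end{equation}
A solution that starts in $D^\circ$ stays there at all times $\tau\ge0$ and
satisfies
\begin{equation}\label{eq:ratio}
 \frac{d}{d\tau}\log\frac{p_i}{p_k}=(Aq)_i-(Aq)_k,\qquad
 \frac{d}{d\tau}\log\frac{q_j}{q_l}=(B^\top p)_j-(B^\top p)_l .
\end{equation}
The target is a strict pure Nash equilibrium $(t,u)$. Put
\[
 c_{kl}=A_{tl}-A_{kl},\qquad d_{lk}=B_{ku}-B_{kl},\qquad
 M=\max_{k,l}\max\{|c_{kl}|,|d_{lk}|\}>0 .
\]

\paragraph{Admissible sets and coordinates.}
Let $D_r\subseteq I\setminus\{t\}$ and $D_c\subseteq J\setminus\{u\}$ be nonempty
sets of \emph{dangerous} actions, with complements $N_r$ in $I$ and $N_c$ in $J$.
They are \emph{admissible} if
\begin{enumerate}
\item[(A1)] $c_{kl}>0$ for $(k,l)\in D_r\times N_c$;
\item[(A2)] $d_{lk}>0$ for $(k,l)\in N_r\times D_c$;
\item[(A3)] the game on $N_r\times N_c$ can be reduced to $(t,u)$ by deleting
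actions one at a time, each being strictly dominated by a pure action in the game
that remains at its turn.
\end{enumerate}
For admissible sets and \emph{shifts} $\kappa\in\mathbb R^{D_r}$,
$\mu\in\mathbb R^{D_c}$, the progress of the two players is measured by
\[
 X(p)=\min_{k\in D_r}\Bigl(\log\frac{p_t}{p_k}-\kappa_k\Bigr),\qquad
 Y(q)=\min_{l\in D_c}\Bigl(\log\frac{q_u}{q_l}-\mu_l\Bigr).
\]

\paragraph{Envelopes.}
The worst advantage of the target over a dangerous action, given the opponent's
progress, is
\begin{align*}
 F(y)&=\inf\{(Aq)_t-(Aq)_k:\ k\in D_r,\ q\in\operatorname{int}\Delta_J,\ Y(q)\ge y\},\\
 G(x)&=\inf\{(B^\top p)_u-(B^\top p)_l:\ l\in D_c,\ p\in\operatorname{int}\Delta_I,\ X(p)\ge x\}.
\end{align*}
These are the envelopes of \cite{Hirota}, which are written there in the
variables $q_l/q_u$ and $p_k/p_t$. By their definition they are nondecreasing and
satisfy $|F|,|G|\le M$. Their \emph{thresholds} are
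$\bar X_0=\sup\{x:G(x)<0\}$ and $\bar Y_0=\sup\{y:F(y)<0\}$, where
$\sup\emptyset=-\infty$.

\begin{lemma}\label{lem:envelope}
The function $F$ is continuous, $\bar Y_0<+\infty$, and $F>0$ on
$(\bar Y_0,\infty)$. The same holds for $G$ and $\bar X_0$.
\end{lemma}
\begin{proof}
The strategies $q$ with $Y(q)\ge y$ are exactly those obtained from the fixed
bounded set
\[
 Z=\Bigl\{z\in(0,\infty)^J:\ \sum_{l\in N_c}z_l=1,\quad
 z_l\le e^{-\mu_l}z_u\ \ (l\in D_c)\Bigr\}
\]
by multiplying the coordinates in $N_c$ by $e^y$ and normalizing. Hence
\begin{equation}\label{eq:envelope}
 F(y)=\min_{(\alpha,\beta,\gamma)\in P}\frac{\alpha e^y+\beta}{e^y+\gamma},
\end{equation}
where $P$ is the closure of the set of triples
$\bigl(\sum_{l\in N_c}c_{kl}z_l,\ \sum_{l\in D_c}c_{kl}z_l,\ \sum_{l\in D_c}z_l\bigr)$
with $k\in D_r$ and $z\in Z$. The set $P$ is compact and $\gamma\ge0$ on it, so
$F$ is continuous. By (A1), $\alpha\ge\min_{D_r\times N_c}c_{kl}>0$ on $P$. Thus
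$F(y)$ has the sign of $e^y-\lambda$, where $\lambda=\max_P(-\beta/\alpha)$, which
gives the other two claims. For $G$, use (A2).
\end{proof}

Take finite \emph{base points} $X_0\ge\bar X_0$ and $Y_0\ge\bar Y_0$. Hirota's
certificate and capture region are
\begin{equation}\label{eq:E}
 E=\int_{X_0}^{X}|G(s)|\,ds+\int_{Y_0}^{Y}|F(s)|\,ds,\qquad
 \mathcal S=\{(p,q)\in D^\circ:E>0\},
\end{equation}
where the integrals are oriented.

\paragraph{Idea of the proof.}
Call $X-X_0$ and $Y-Y_0$ the players' \emph{margins}. The integrands in
\eqref{eq:E} are at most $M$, so in $\mathcal S$ the larger margin is at least
$E/(2M)$. Each margin is driven by the other one, so the smaller margin must
grow. Accordingly, we put
\[
 W=\min\{X-X_0,\ Y-Y_0\},\qquad
 \delta(v)=\min\Bigl\{F\Bigl(Y_0+\frac{v}{2M}\Bigr),\
                      G\Bigl(X_0+\frac{v}{2M}\Bigr)\Bigr\}\quad(v>0).
\]
The function $\delta$ is nondecreasing, and it is positive by
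Lemma~\ref{lem:envelope}.

From now on a dot denotes the right derivative in time, and $[v]_+=\max\{v,0\}$.
We use two facts from calculus about continuous, right-differentiable functions.
A minimum or maximum of finitely many of them is again such a function, and its
right derivative at each time is that of one of the functions attaining it. Such
a function is nondecreasing if its right derivative is everywhere nonnegative.

\begin{theorem}[{Hirota \cite[Theorem~2.2]{Hirota}}]\label{thm:capture}
For all admissible sets, shifts and base points, the region $\mathcal S$ is
nonempty, open in $D^\circ$ and forward invariant under \eqref{eq:replicator}.
On every trajectory that starts in $\mathcal S$, the certificate $E$ is
nondecreasing and $p_t(\tau),q_u(\tau)\to1$. Thus $\mathcal S$ is a subset of the
basin of $(t,u)$ of positive relative Lebesgue measure.
\end{theorem}
\begin{proof}
The region is open because $E$ is continuous. By Lemma~\ref{lem:envelope} it
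contains $\{W>0\}$, and hence all interior states near the target. In particular
it has positive measure.

\emph{The estimate.} By \eqref{eq:ratio} and the definition of the envelopes,
every interior trajectory satisfies $\dot X\ge F(Y)$ and $\dot Y\ge G(X)$.
Consider a time at which $E>0$, and suppose that $X-X_0\le Y-Y_0$. Each integral
in \eqref{eq:E} is then at most $M[Y-Y_0]_+$, so $Y\ge Y_0+E/(2M)$. Therefore
\[
 \dot X\ge F(Y)\ge\delta(E)>0,\qquad
 \dot E=|G(X)|\,\dot X+F(Y)\,\dot Y\ge F(Y)\bigl(|G(X)|+G(X)\bigr)\ge0 .
\]
By symmetry, $Y-Y_0\le X-X_0$ gives $\dot Y\ge\delta(E)$ and $\dot E\ge0$. So
every margin that attains the minimum $W$ has derivative at least $\delta(E)$,
and
\begin{equation}\label{eq:key}
 E>0\quad\Longrightarrow\quad \dot E\ge0\ \text{ and }\ \dot W\ge\delta(E).
\end{equation}

\emph{Integration.} The right derivative of $[E]_+$ is nonnegative at all times:
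by \eqref{eq:key} when $E>0$, and otherwise because $[E]_+$ is at its least
possible value. Hence $[E]_+$ is nondecreasing. This proves that $\mathcal S$ is
forward invariant and that $E$ is nondecreasing in it. For a trajectory starting
in $\mathcal S$, the second inequality in \eqref{eq:key} now gives
\begin{equation}\label{eq:linear}
 W(\tau)\ge W(0)+\delta(E(0))\,\tau\qquad(\tau\ge0).
\end{equation}
So $X,Y\to\infty$, and the probability of every dangerous action tends to zero.

\emph{The remaining actions.} Proceed by induction along the deletions in (A3).
Say the next action deleted is a row $k$, dominated by a row $i$; columns are
symmetric. The columns that are dangerous or already deleted have probabilities
tending to zero, and $A_{il}>A_{kl}$ for all other columns $l$. Thus
\[
 \liminf_{\tau\to\infty}\frac{d}{d\tau}\log\frac{p_i}{p_k}
 =\liminf_{\tau\to\infty}\sum_{l\in J}(A_{il}-A_{kl})\,q_l>0,
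\]
and $p_k\le p_k/p_i\to0$. Only $t$ and $u$ are left at the end, so $p_t,q_u\to1$.
\end{proof}

\begin{remark}[Comparison with the original proof]\label{rem:compare}
In \cite{Hirota}, the envelopes are first written as minima over all subsets of
dangerous actions, by examining the vertices and unbounded directions of a
linear-fractional program. Monotonicity of $E$ is deduced from sign relations
between the envelopes and their integrals, together with a first-exit argument.
Divergence of $X$ and $Y$ then takes four steps. Both coordinates reach their
base points; neither crosses back; one of them tends to infinity; and the other
follows because the envelopes have positive limits. Here \eqref{eq:key} replaces
the sign relations and all four steps, and \eqref{eq:envelope} replaces the
subset formula. That formula remains useful for evaluating $E$, but the theorem
does not depend on it.
\end{remark}

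\section{Example: a rate of convergence when one player retreats}\label{sec:example}
We illustrate \eqref{eq:linear} on the game of \cite[Section~3]{Hirota}, which
joins a coordination action $0$ to rock--paper--scissors:
\[
A=\begin{pmatrix}2&0&0&0\\0&1&0&2\\0&2&1&0\\0&0&2&1\end{pmatrix},\qquad
B=A^\top,\qquad
p(0)=\frac{(2,1,3,14)}{20},\qquad q(0)=\frac{(512,16,2,1)}{531}.
\]
The target is $(0,0)$, all other actions are dangerous, the shifts vanish, and
$X_0=Y_0=\log(3/2)$. Hirota computes $F(y)=G(y)=(2e^y-3)/(e^y+3)$ for $y\ge Y_0$,
and at the initial state
\[
 X=-\log7,\qquad Y=\log32,\qquad \dot Y=-\frac54,\qquad
 e^{2E}=\frac{5^6\,7^{10}}{2^{18}\,3^{13}} .
\]
The column player is thus ahead but retreating.

Here $M=2$. Since $e^{2E(0)}>10>(4/3)^8$, we have $Y_0+E(0)/4>\log2$, and so
$\delta(E(0))\ge F(\log2)=1/5$. By \eqref{eq:linear},
$\min\{X,Y\}\ge-\log7+\tau/5$. Summing over the three nontarget actions of each
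player gives
\[
 \max\{1-p_0(\tau),\ 1-q_0(\tau)\}\le21\,e^{-\tau/5}\qquad(\tau\ge0).
\]

\section{Time bounds on the whole capture region}\label{sec:time}
The calculation in the example can be made for any game and any state of
$\mathcal S$.

\begin{proposition}\label{prop:time}
Suppose that all nontarget actions are dangerous and that $E(0)>0$. Let $h>0$ be
the least of the numbers $c_{ku}$ $(k\ne t)$ and $d_{lt}$ $(l\ne u)$, and put
\[
 C=\max\Bigl\{\sum_{k\ne t}e^{-\kappa_k-X_0},\ \sum_{l\ne u}e^{-\mu_l-Y_0}\Bigr\},
 \qquad \theta=e^{E(0)/(2M)},\qquad \delta_0=\frac{h(\theta-1)}{\theta+C}>0 .
\]
Then
\[
 \max\{1-p_t(\tau),\ 1-q_u(\tau)\}\le C\,e^{-W(0)-\delta_0\tau}\qquad(\tau\ge0).
\]
In particular, the left side is at most $\varepsilon>0$ for all
$\tau\ge[\log(C/\varepsilon)-W(0)]_+/\delta_0$.
\end{proposition}
\begin{proof}
In the proof of Lemma~\ref{lem:envelope} we now have $N_c=\{u\}$ and $z_u=1$, and
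$Y_0\ge\bar Y_0$ gives $\lambda\le e^{Y_0}$. So every triple in $P$ satisfies
$\alpha\ge h$, $\beta\ge-\alpha e^{Y_0}$ and $\gamma\le Ce^{Y_0}$. Taking
$e^y=\theta e^{Y_0}$ in \eqref{eq:envelope} yields $F(y)\ge\delta_0$. The same
argument applies to $G$, so $\delta(E(0))\ge\delta_0$. Now sum the inequalities
$p_k\le e^{-\kappa_k-X_0-W}$ over $k\ne t$ and $q_l\le e^{-\mu_l-Y_0-W}$ over
$l\ne u$, and apply \eqref{eq:linear}.
\end{proof}

\section{Limitations}
\begin{itemize}
\item The capture region is the same as in \cite{Hirota}; no further initial
states are certified.
\item The rate $\delta_0$ is only a lower bound, and it tends to zero with
$E(0)$. Inside a box, the bound of \cite[Theorem~4.2]{Hirota} can be better.
\item The estimate \eqref{eq:key} concerns two players in continuous time. We do
not revisit the separate results of \cite{Hirota} on exact computation,
multiplayer games and discrete time.
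\end{itemize}

\end{document}
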